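# TURNOVER HAS A FLOOR: SHARP STABILITY LIMITS FOR ORDER-BLIND TEST-TIME SCALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Growing a candidate pool from $N$ to $M$ can replace the returned answer. The rate is known for best-of-N with a pointwise verifier. We ask how much better voting, listwise judges, and generative aggregators can do. Let candidates be i.i.d. given the input, and let $\kappa$ be the probability that two independent width-$M$ runs agree. If $M-N$ divides $M$, as it does when we add one candidate or double the pool, every procedure that ignores candidate order changes its answer with probability at least $(1-N/M)(1-\sqrt\kappa)$. A best-of-N rule attains this floor for every $\kappa$. For other budget pairs, the bound holds with $4\kappa^{1/6}$ in place of $\sqrt\kappa$. Under the divisibility condition, we also prove a sharp linear inequality between repair and corruption. Finally, the floor is rigid when answers rarely repeat. For $9\le M\le 4N$ and countably many answers, an order-blind procedure with turnover at most $(1+\delta)(1-N/M)$ returns a function of the top candidate under some pointwise score, except with probability $O(\sqrt\delta+\kappa^{1/16})$. The square root of $\delta$ is optimal.

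## 1 INTRODUCTION

A larger inference budget can raise accuracy while discarding answers that were already correct. Anonymous (2026) analyze this effect for nested best-of-N selection. When correctness at extreme verifier scores tends to $\ell\in(0,1)$, repair and corruption are each asymptotic to $(1-N/M)\ell(1-\ell)$. The factor $1-N/M$ is the probability that a new candidate sets a score record.

Their argument needs a fixed score for each candidate, and they list self-consistency and listwise judges among the cases it leaves out. This leaves a design question open. If turnover is caused by score records, a procedure that reads the whole pool might avoid it. If it is not, preservation needs a different kind of mechanism.

We study every procedure that treats an i.i.d. pool symmetrically, with no restriction on its computation or outputs. There are three results.

First, turnover has an exact floor, determined by how often independent runs agree, whenever $M-N$ divides $M$ (Section 3). Best-of-N attains it. An order-dependent procedure can go below the floor only by becoming at least that much more sensitive to the order of its candidates. A weaker correction term extends the floor to all budget pairs.

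Second, under the same divisibility condition, repair and corruption satisfy a sharp linear inequality (Section 4). At unchanged accuracy $b$, corruption is at least $\ln 2$ times the record-law value $(1-N/M)b(1-b)$. The factor tends to one on very hard and very easy inputs.

Third, when answers rarely repeat and $9\le M\le4N$, only pointwise selection comes close to the floor (Section 5). In particular, a listwise judge that seldom returns to a candidate it has rejected is close to best-of-N under some score. We determine the optimal rate, with constants independent of the pool size and the candidate distribution.

## 2 PAIRED SCALING WITHOUT A SCORE MODEL

Fix an input $x$. Unbarred quantities are conditional on $x$, and bars denote averages over inputs. Candidates $X_1,X_2,\dots$ are i.i.d. Each contains its text, any attached scores, and an independent uniform tie key. A *procedure* is a sequence of measurable maps $F_n$, with answers $Y_n=F_n(X_1,\dots,X_n)$. All spaces are standard Borel. Answers may be final values, equivalence classes of programs, or the candidates themselves.

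For $1\le N<M$, put $K=M-N$ and $\rho=N/M$. Define *answer turnover* and the *repeat rate* by

$$\tau=\mathbb P(Y_N\ne Y_M),\qquad \kappa=\mathbb P(Y_M=Y_M'),\tag{1}$$

where $Y_M'$ uses an independent pool. Neither needs correctness labels. Given labels, let $C_n\in\{0,1\}$ be the correctness of $Y_n$. Accuracy, repair, and corruption are

$$A_n=\mathbb E C_n,\qquad g=\mathbb P(C_N=0,C_M=1),\qquad h=\mathbb P(C_N=1,C_M=0).\tag{2}$$

**Classes of procedures.** A procedure is *order-blind* if every $F_n$ is symmetric. A *judge* is an order-blind procedure that returns one of its candidates. A *pointwise rule* returns $\varphi(X_\iota)$, where $\varphi$ is a function of one candidate and $\iota$ maximizes a score $s(X_i)$, with ties broken by the keys.

Fresh randomness at each width is allowed. To represent it, attach to every candidate one uniform seed per width, and let $F_n$ use the sum modulo one of its candidates' $n$-th seeds. Plurality voting with random tie-breaking is therefore order-blind. So is any tournament or language-model aggregator run on a freshly shuffled list. A random seed shared across widths is treated as part of $x$.

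**Order sensitivity.** Suppose $M=dK$, and split the pool into $d$ consecutive blocks of size $K$. Let $\widetilde Y^{(j)}$ be the width-$M$ answer after block $j$ is moved to the end. Define

$$\omega=\frac1d\sum_{j=1}^d\mathbb P(\widetilde Y^{(j)}\ne Y_M).\tag{3}$$

Order-blind procedures have $\omega=0$.

## 3 THE TURNOVER FLOOR

**Theorem 1 (Sharp turnover floor).** *If $K$ divides $M$, every procedure satisfies*

$$\tau+\omega\ \ge\ (1-\rho)(1-\sqrt\kappa).\tag{4}$$

*For every $N<M$ and $\kappa\in[0,1]$, some pointwise rule has repeat rate $\kappa$ and turnover exactly $(1-\rho)(1-\sqrt\kappa)$.*

The Efron–Stein inequality, applied to the indicator of each answer, gives $(1-\rho)(1-\kappa)/2$ on the right side. It loses a factor of two when answers rarely repeat. We recover that factor by tracking the Euclidean norm of the answer's posterior instead of its squared norm.

Write $\|\cdot\|$ for the Euclidean norm, $\hat c=c/\|c\|$, and $\mathrm{TV}$ for total variation distance.

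**Lemma 1.** *Probability vectors $\pi,c$ on a countable set satisfy $\|\pi\|\le\langle\pi,\hat c\rangle+\mathrm{TV}(\pi,c)$.*

*Proof.* Let $m=\min(\pi,c)$ coordinatewise, $u=\pi-m$, and $t=\mathrm{TV}(\pi,c)=\|u\|_1=\|c-m\|_1$. Put $s_1=\langle m,\hat c\rangle$ and $s_2=\langle u,\hat c\rangle$. Then $\|c\|=s_1+\langle c-m,\hat c\rangle\le s_1+t$. Since $0\le m\le c$,

$$\begin{aligned}\|\pi\|^2&=\|m\|^2+2\langle m,u\rangle+\|u\|^2\le(s_1+2s_2)\|c\|+t^2\\&\le(s_1+2s_2)(s_1+t)+t^2\le(s_1+s_2+t)^2.\qquad\square\end{aligned}$$

For countably many answers, write $Y=Y_M$ and $\pi_S(a)=\mathbb P(Y=a\mid X_S)$, where $S\subseteq[M]=\{1,\dots,M\}$. Thus $\|\pi_\varnothing\|=\sqrt\kappa$ and $\|\pi_{[M]}\|=1$.

**Lemma 2 (Revealing a block).** *Let $S$ and $B$ be disjoint, and let the answer $Y'$ be any function of the candidates outside $B$. Then*

$$\mathbb E\|\pi_{S\cup B}\|-\mathbb E\|\pi_S\|\le\mathbb P(Y\ne Y').\tag{5}$$

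*Proof.* Let $c$ be the conditional law of $Y'$ given $X_S$. By independence, it is also the conditional law given $X_{S\cup B}$. Hence $\mathbb E\,\mathrm{TV}(\pi_{S\cup B},c)\le\mathbb P(Y\ne Y')$. Since $c$ depends only on $X_S$,

$$\mathbb E\langle\pi_{S\cup B},\hat c\rangle=\mathbb E\langle\pi_S,\hat c\rangle\le\mathbb E\|\pi_S\|.$$

Apply Lemma 1. □

*Proof of Theorem 1.* Embed the answer space in $[0,1]$ and truncate answers to finitely many binary digits. Truncation cannot increase $\tau$ or $\omega$, and the truncated repeat rates converge to $\kappa$. We may therefore assume finitely many answers.

Let $Y^{(j)}$ be the width-$N$ answer with block $j$ deleted. The pair $(Y^{(j)},\widetilde Y^{(j)})$ has the law of $(Y_N,Y_M)$. Reveal the blocks in turn and sum (5):

$$1-\sqrt\kappa\le\sum_{j=1}^d\mathbb P(Y\ne Y^{(j)})\le d(\tau+\omega).$$

Since $1/d=1-\rho$, this is (4).

For equality, give candidates uniform scores. Return the top candidate if its score exceeds $u_0=\kappa^{1/(2M)}$, and a fixed fallback answer otherwise. The repeat rate is $u_0^{2M}=\kappa$. The answer changes exactly when the top candidate is new and exceeds $u_0$. This has probability $(1-\rho)(1-u_0^M)$. □

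Averaging (4) and using concavity of the square root gives a bound in terms of population quantities alone.

**Corollary 1 (Population floor).** *If $K$ divides $M$, then $\bar\tau+\bar\omega\ge(1-\rho)(1-\sqrt{\bar\kappa})$.*

**The cost of protecting an incumbent.** A replacement gate, such as that of Anonymous (2026), favors early candidates. By (4), any turnover it saves below the floor reappears as order sensitivity. Always returning the first candidate is an extreme case. It has $\tau=\kappa=0$ and $\omega=1-\rho$, so it also attains equality.

The leading term of the floor needs no divisibility assumption.

**Proposition 1 (All budget pairs).** *For every $N<M$, every order-blind procedure satisfies $\tau\ge(1-\rho)(1-4\kappa^{1/6})$.*

The proof controls the incomplete block with a spectral bound for intersecting families (Appendix A).

## 4 A SHARP INEQUALITY FOR REPAIR AND CORRUPTION

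Theorem 1 counts all answer changes equally. The next result separates the two directions in which correctness can change.

**Theorem 2 (Flow inequality).** *Suppose $K$ divides $M$. Every order-blind procedure with $A_M=b\in(0,1)$ satisfies*

$$\frac{g}{(1-b)^{\rho}-(1-b)}+\frac{h}{b^{\rho}-b}\ \ge\ 1.\tag{6}$$

*For every $b$, best-of-N attains equality with $h=0$ under a perfect verifier, and with $g=0$ under a verifier that ranks all incorrect candidates first.*

Both intercepts are attained, so (6) describes the convex upward closure of the feasible pairs $(g,h)$ at accuracy $b$.

*Proof.* A perfect verifier gives $1-A_N=(1-b)^\rho$ and $h=0$. The reversed verifier gives $A_N=b^\rho$ and $g=0$. These are the equality cases.

For the inequality, fix $\alpha,\beta>0$ and define

$$\Phi_d(z)=d(z^{1-1/d}-z),\qquad I_d(z)=\min\{\alpha\Phi_d(1-z),\,\beta\Phi_d(z)\},$$

with $\Phi_1(z)=1-z$. Both are concave in $z\in[0,1]$ and nonincreasing in $d$, and $I_d(0)=I_d(1)=0$.

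Let $C$ be a binary function of independent variables $Z_1,\dots,Z_d$, with mean $b$. For each $j$, let $C^{(j)}$ be a binary function that does not depend on $Z_j$. We claim that

$$L:=\sum_{j=1}^d\Big[\alpha\,\mathbb P(C^{(j)}=0,C=1)+\beta\,\mathbb P(C^{(j)}=1,C=0)\Big]\ge I_d(b).\tag{7}$$

To deduce (6), take the $Z_j$ to be the blocks, $C^{(j)}$ the correctness with block $j$ deleted, and $\alpha,\beta$ the reciprocals of the two denominators. Then $L=d(\alpha g+\beta h)$ and $I_d(b)=d$.

We prove (7) by induction on $d$. It is trivial for $b\in\{0,1\}$. For $d=1$, $C^{(1)}$ is constant, so $L$ equals $\alpha b$ or $\beta(1-b)$.

For $d\ge2$, put $B=\mathbb E[C\mid Z_d]$ and $c=\mathbb EC^{(d)}$. Condition on $Z_d$ and apply the induction hypothesis to the first $d-1$ terms. Bound the last term by comparing the conditional means $B$ and $c$. This gives

$$L\ge\mathbb E\Psi(B),\qquad\Psi(z)=I_{d-1}(z)+\alpha(z-c)_++\beta(c-z)_+.$$

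The function $\Psi$ is concave on $[0,c]$ and on $[c,1]$. So $L$ is at least the value at $b$ of the lower convex envelope of the points

$$(0,\beta c),\qquad(c,I_{d-1}(c)),\qquad(1,\alpha(1-c)).$$

Exchanging the two labels, and $\alpha$ with $\beta$, if necessary, assume $c\le b$. Two chords remain to be checked.

The chord from $0$ to $1$ has value $c\,\beta(1-b)+(1-c)\,\alpha b\ge I_1(b)\ge I_d(b)$. This also covers $c=0$.

For $c>0$, the chord from $c$ to $1$ has value $rI_{d-1}(c)+\alpha(b-c)$, where $r=(1-b)/(1-c)$. If $I_{d-1}(c)=\alpha\Phi_{d-1}(1-c)$, this equals

$$\alpha(1-b)\big[(d-1)(1-c)^{-1/(d-1)}+r^{-1}-d\big].$$

By the AM–GM inequality, it is at least $\alpha\Phi_d(1-b)$.

Otherwise $I_{d-1}(c)=\beta\Phi_{d-1}(c)\ge\beta\Phi_d(c)$. Convexity of $z^{-1/d}$ makes $(z^{-1/d}-1)/(1-z)$ nonincreasing on $(0,1)$, so $r\Phi_d(c)\ge(c/b)\Phi_d(b)$. Also $b\ge\Phi_d(1-b)$. The chord's value is therefore at least

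$$\frac cb\,\beta\Phi_d(b)+\Big(1-\frac cb\Big)\alpha\Phi_d(1-b)\ge I_d(b).\qquad\square$$

**Corollary 2 (Corruption floor).** *Under the assumptions of Theorem 2,*

$$h+(A_M-A_N)_+\ge\gamma(b)\,(1-\rho)\,b(1-b),\qquad \frac1{\gamma(b)}=\frac{1-b}{\ln(1/b)}+\frac{b}{\ln(1/(1-b))}.\tag{8}$$

*Here $\gamma(b)\ge\ln2$, and $\gamma(b)\to1$ as $b\to0$ or $b\to1$.*

*Proof.* Since $g-h=A_M-A_N$, the left side is $\max(g,h)$. Apply $z^\rho-z\ge(1-\rho)z\ln(1/z)$ to both denominators in (6). Finally, $1/\gamma(b)=\int_0^1[b^t+(1-b)^t]\,dt$ is concave and symmetric about $1/2$. It equals $1/\ln2$ at $1/2$ and tends to $1$ at both endpoints. □

Best-of-N has $h=(1-\rho)b(1-b)$ when correctness is independent of score. For these budget pairs, no order-blind procedure with $A_N=A_M=b$ removes more than 31% of that corruption.

At doubling, an elementary argument shows that it removes none. The two halves disagree in correctness with probability $2A_N(1-A_N)$, and one of them must then disagree with the full pool. Hence $g+h\ge A_N(1-A_N)$. For smaller expansions, the pool does not contain two disjoint width-$N$ runs, and this argument is unavailable.

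## 5 WHAT NEAR-MINIMAL TURNOVER IDENTIFIES

When answers rarely repeat, the floor is close to $1-\rho$. We now describe the procedures that approach it. The hypothesis concerns a single pair of widths, which may be adjacent, and the procedure need not return one of its candidates.

**Theorem 3 (Rigidity).** *There is an absolute constant $C$ with the following property. Let $M\ge9$ and $M/4\le N<M$. If an order-blind procedure with countably many answers has $\tau\le(1+\delta)(1-\rho)$ for some $\delta\ge0$, then some pointwise rule at width $M$ satisfies*

$$\mathbb P\big(Y_M\ne\varphi(X_\iota)\big)\le C\big(\sqrt\delta+\kappa^{1/16}\big).\tag{9}$$

The two rules then have accuracies within this bound of each other under every correctness function. An aggregator with varied outputs can depend substantially on several candidates only by accepting additional turnover.

The proof is in Appendix B. Lemma 2 first shows that a constant fraction of the pool predicts the final answer almost as well as possible. A spectral argument then shows that the successful subpools are essentially those containing one particular candidate. Finally, a product inequality and a selection inequality bound the same moment from opposite sides. Their near-equality forces that candidate to maximize a fixed score.

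**Listwise judges.** Say that a judge *reverses* if its width-$M$ choice is an old candidate that it rejected at width $N$. A new candidate wins with probability $1-\rho$. Hence $\tau=1-\rho+\mathbb P(\text{reversal})$.

**Corollary 3 (Judges with few reversals).** *Let $M\ge9$ and $M/4\le N<M$. If a judge reverses with probability at most $\delta(1-\rho)$, then*

$$\inf_s\ \mathbb P(Y_M\text{ is not the top candidate under }s)\le C\sqrt\delta.\tag{10}$$

*Proof.* Divide the keys into $L$ equally likely labels, and replace the judge's output by its label. Turnover does not increase, and $\kappa\le M/L$. Apply Theorem 3. The probability that $\varphi(X_j)$ equals the label of $X_i$ for some $i\ne j$ is at most $M^2/L$. Outside this event, agreement with the pointwise rule means that the judge chose $X_\iota$. Let $L\to\infty$. □

**Proposition 2 (The square root is optimal).** *For every $M\ge3$, $N<M$, and integer $B\ge1$, some judge reverses with probability at most $(1-\rho)/(2B^2)$, while the infimum in (10) is at least $1/(9eB)$.*

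*Proof.* Give each candidate a uniform score and an independent uniform color from rock, paper, and scissors. Split the score interval $(1-1/M,1]$ into $B$ equal bins. The judge returns the highest score, with one exception. If that score lies in a bin with exactly two candidates, and their colors differ, it returns the winning color.

A reversal requires a bin with at least three candidates, one of them new. Its probability is at most

$$BK\binom{M-1}{2}(BM)^{-3}\le\frac{1-\rho}{2B^2}.$$

With probability $(1-1/M)^{M-1}/(3B)\ge1/(3eB)$, the interval contains exactly two candidates, which share a bin and differ in color. Now draw three independent candidates from one bin, one of each color. Any score orders them transitively, so it contradicts the judge on at least one of the three pairs. Conditional on the preceding event, the judge therefore misses the score's top candidate with probability at least $1/3$. □

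By the labeling argument in Corollary 3, the exponent of $\delta$ in (9) is also optimal.

## 6 RELATED WORK AND LIMITATIONS

The paired quantities and the record laws are due to Anonymous (2026). For self-consistency (Wang et al., 2023), Liu (2026) and Bay and Yearick (2026) analyze accuracy curves and their limits. Chang et al. (2026) measure how added candidates change listwise decisions, and Huang et al. (2026) average a judge over candidate orders. Our bounds continue to apply after such averaging.

The closest general bounds we know are the variance and correlation inequalities of Efron and Stein (1981) and Dembo et al. (2001). Theorem 1 is a sharp counterpart for categorical outputs. Its potential function is the expected spherical score (Gneiting and Raftery, 2007). Selection by a maximal score is also the mechanism of MinHash (Broder, 1997). Bavarian et al. (2020) prove worst-case optimality of MinHash for correlated sampling, where outputs must follow prescribed distributions.

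The cases $g=0$ and $h=0$ of Theorem 2 follow from Loomis and Whitney (1949). Ellis et al. (2016) study near-equality in that inequality, whereas (6) gives the best linear bound when both flows are present. Induction on slices with a concave profile is a standard isoperimetric method, used for example by Bollobás and Leader (1991).

Exactly consistent choice is classically represented by an ordering (Arrow, 1959). For pairwise choice, Fox and Sudakov (2008) prove a square-root relation between cyclic triples and distance from transitivity. Theorem 3 obtains this rate uniformly in the pool size and allows generated outputs. Its proof borrows the spectral approach to intersecting families (Lovász, 1979; Friedgut, 2008; Das and Tran, 2016). It also uses the feasibility inequality for auction winning probabilities (Border, 1991; Hart and Reny, 2015), for which we prove a quantitative form.

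**Limitations.** Candidates must be conditionally i.i.d., which excludes sequential revision of the stream. The repeat rate is conditional on any shared seed, so replicable algorithms (Impagliazzo et al., 2022) can lower the floor by raising it. We do not know whether the exact correction $\sqrt\kappa$ holds without divisibility. The exponents $1/6$ and $1/16$ are not optimized, and those bounds are informative only for very small $\kappa$; Corollary 3 has no such term. The score and decoder in Theorem 3 may depend on the input and the widths, and need not be efficiently computable. We report no experiments.

## 7 CONCLUSION

The factor $1-N/M$ in the record laws reflects symmetric use of an i.i.d. pool. For adjacent widths and doublings, a best-of-N rule has the least turnover among order-blind procedures with its repeat rate. For moderate expansions and rarely repeating answers, any procedure that nearly matches it is nearly pointwise. Going below the floor requires answers that repeat more often or a dependence on candidate order.

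## A PREDICTING THE ANSWER FROM A SUBPOOL

We use three published facts. Write $(n)_i=n(n-1)\cdots(n-i+1)$. Functions on the $n$-subsets of $[M]$ carry the $L^2$ norm of the uniform probability measure. A *star* is a function $S\mapsto\mathbf 1\{i\in S\}$.

**(F1) Product inequality** (Finner, 1992). Suppose events $E_j$ depend on independent variables, and each variable is used by at most $r$ events. Then $\mathbb P(\bigcap_jE_j)\le\prod_j\mathbb P(E_j)^{1/r}$.

**(F2) Spectrum of disjointness** (see Godsil and Meagher, 2016). Functions on $n$-subsets decompose orthogonally into degrees $0,\dots,\min(n,M-n)$. Degree zero is the mean, and degrees at most one span the affine functions of the membership indicators. For uniformly random disjoint sets $S,T$ of sizes $n,t$, the map $f\mapsto\mathbb E[f(S)\mid T]$ preserves degree. It multiplies the squared norm in degree $i$ by

$$\frac{(n)_i(t)_i}{(M-n)_i(M-t)_i}.$$

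If $n=t$, it acts in degree $i$ as the scalar $(-1)^i(t)_i/(M-t)_i$.

**(F3) Nearly affine Boolean functions** (Filmus, 2016, specialized to central slices). Suppose $n/M\in[1/4,3/4]$ and $2\le n\le M-2$. Let a $\{0,1\}$-valued function on $n$-subsets have squared norm $W$ in degrees at least two. Then it differs from a constant, a star, or the complement of a star on at most a $C_0W$ fraction of sets, where $C_0$ is absolute.

From now on the procedure is order-blind and has countably many answers. Put $V(n)=\mathbb E\|\pi_S\|$ for $|S|=n$. Lemma 2 gives

$$V(M-jK)\ge1-j\tau\qquad(0\le jK\le M).\tag{11}$$

Let $H_{S,\eta}=\sum_a\pi_S(a)\mathbf 1\{\pi_S(a)>\eta\}$, so that $\mathbb EH_{S,\eta}=\mathbb P(\pi_S(Y)>\eta)$. Splitting the coordinates of $\pi_S$ at $\eta$ gives

$$\|\pi_S\|\le\sqrt{H_{S,\eta}\|\pi_S\|_\infty}+\sqrt\eta\le H_{S,\eta}+\sqrt\eta.\tag{12}$$

**Lemma 3.** *If $|S|=n\le M/2$ and $\eta>0$, then $\mathbb P(\pi_S(Y)>\eta)\le n/M+\sqrt\kappa/\eta$.*

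*Proof.* For $n=0$, the probability is at most $\kappa/\eta$. Otherwise fix the pool. Let $z$ be the fraction of $n$-sets with $\pi_S(Y)>\eta$, and let $D$ be the fraction of disjoint pairs in which both sets have this property. The least eigenvalue in (F2) is $-n/(M-n)$, so

$$D\ge z^2-\frac n{M-n}z(1-z)=\frac{z(z-n/M)}{1-n/M}.$$

Thus $z\le n/M+\sqrt D$. Disjoint subpools are independent. A union bound over answers and Markov's inequality therefore give

$$\mathbb ED\le\sum_a\mathbb P(\pi_S(a)>\eta)^2\le\kappa/\eta^2.$$

Take expectations and apply Jensen's inequality. □

**Proof of Proposition 1.** Truncate the answers as in Theorem 1. Put $j=\lfloor M/K\rfloor$ and $n=M-jK\le M/2$. Lemma 3 and (12), with $\eta=\kappa^{1/3}$, give $V(n)\le n/M+2\kappa^{1/6}$. By (11), $j\tau\ge jK/M-2\kappa^{1/6}$. Divide by $j$ and use $1/j\le2K/M$. □

## B PROOF OF THE RIGIDITY THEOREM

Put $\varepsilon=\delta+\kappa^{1/8}$. We may assume $\varepsilon\le1$. The letter $C$ denotes absolute constants that may change between lines. Ties between candidates are broken by their keys, and ties between answers by a fixed order. All constructions thus commute with permutations of the pool.

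**Step 1: a predictor from a constant fraction of the pool.** We find a size $n$, with $\nu:=n/M\in[1/4,3/4]$, and a symmetric function $F$ of $n$ candidates such that

$$\mathbb P(F(X_S)=Y)\ge\nu-3\varepsilon\qquad(|S|=n).\tag{13}$$

If $N\le3M/4$, take $n=N$ and $F=F_N$.

Otherwise $K<M/4$, so there is an $n\equiv M\pmod K$ in $(M/4,M/2]$. By (11), $V(n)\ge\nu-\delta$. Let $F(X_S)$ be a mode of $\pi_S$. Apply AM–GM to the first inequality in (12), and then Lemma 3, with $\eta=\kappa^{1/3}$:

$$\mathbb P(F(X_S)=Y)=\mathbb E\|\pi_S\|_\infty\ge2V(n)-\mathbb EH_{S,\eta}-2\sqrt\eta\ge\nu-2\delta-3\kappa^{1/6}.$$

This proves (13).

**Step 2: the successful subpools nearly form a star.** For a fixed pool, let $f(S)=\mathbf 1\{F(X_S)=Y\}$ on $n$-sets. Let $z$ be its mean and $W$ its squared norm in degrees at least two.

Put $t=\lceil M/4\rceil$. Then $t\le M-n$, and $t\le M/3$ because $M\ge9$. Draw uniformly random disjoint $t$-sets $T,T'$. Given these, draw independent uniform $n$-sets $S\subseteq[M]\setminus T$ and $S'\subseteq[M]\setminus T'$. Their intersection $I$ has size at most $M-2t\le M/2$.

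By (F2), $\mathbb E_{S,S'}f(S)f(S')=\sum_i\lambda_i\|f_i\|^2$, where $f_i$ is the degree-$i$ part and

$$\lambda_i=(-1)^i\frac{(t)_i}{(M-t)_i}\cdot\frac{(n)_i(t)_i}{(M-n)_i(M-t)_i}.$$

As $i$ increases by one, the first fraction shrinks by at least a factor of two, and the second does not increase. Thus $\theta:=-\lambda_1$ lies in $[1/27,1/2]$, and $|\lambda_i|\le\theta/2$ for $i\ge2$. Since $\|f_1\|^2=z(1-z)-W$,

$$\mathbb E_{S,S'}f(S)f(S')\ge Q(z)+\theta W/2,\qquad Q(z)=z^2-\theta z(1-z).\tag{14}$$

Applying the spectral identity to a star also shows that $\mathbb E|I|/M=Q(\nu)$.

We next bound the left side of (14) from above, on average over pools. Set $\zeta=\kappa^{1/8}$ and $\eta=\zeta^3$, and fix $S,S'$. Since $F(X_S)$ is determined by $X_S$,

$$\mathbb P\big(F(X_S)=Y,\ \pi_S(Y)\le\zeta\big)\le\zeta.\tag{15}$$

The posteriors $\pi_S,\pi_{S'}$ are independent given $X_I$, and both have conditional mean $\pi_I$. A union bound over answers and Markov's inequality give

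$$\mathbb P\big(\pi_S(Y)>\zeta,\ \pi_{S'}(Y)>\zeta,\ \pi_I(Y)\le\eta\big)\le\mathbb E\sum_{a:\,\pi_I(a)\le\eta}\frac{\pi_I(a)^2}{\zeta^2}\le\zeta.$$

Lemma 3 gives $\mathbb P(\pi_I(Y)>\eta)\le|I|/M+\zeta$. Combining these bounds and averaging over $S,S'$ yields $\mathbb Ef(S)f(S')\le Q(\nu)+4\zeta$.

Now $Q(z)=Q(\nu)+Q'(\nu)(z-\nu)+(1+\theta)(z-\nu)^2$, with $0\le Q'(\nu)\le2$. Equations (13) and (14) imply

$$\mathbb E\big[(z-\nu)^2+W\big]\le C\varepsilon.\tag{16}$$

Let $\Delta\le1$ be the fraction of sets on which $f$ differs from its nearest star. Apply (F3) to each pool, and let $e\le C_0W$ be the approximation error. There are three cases.

- If the approximant is a star, then $\Delta\le C_0W$.

- Suppose it is a constant, or it is the complement of a star and $|\nu-1/2|>1/100$. Then $|z-\nu|+e\ge1/50$. Hence $\Delta\le1\le C[(z-\nu)^2+W]$.

- Suppose it is $\mathbf 1\{i\notin S\}$ and $|\nu-1/2|\le1/100$. Draw three uniformly random disjoint cells of size $\lceil n/2\rceil$. For $j=1,2,3$, let $S_j$ be a uniform $n$-subset of the union of the two cells other than the $j$-th. Each $S_j$ is uniform. All cells avoid $i$ with probability at least $1-\frac32(0.51+\frac19)>\frac1{15}$. So $J:=\mathbb E_{S_1,S_2,S_3}\prod_jf(S_j)\ge\frac1{15}-3e$, and $\Delta\le1\le C(J+W)$.

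When $|\nu-1/2|\le1/100$, define $J$ in this way for every pool. Each index belongs to at most two of the $S_j$. By (15), (F1), and Markov's inequality,

$$\mathbb EJ\le3\zeta+\sum_a\big(\pi_\varnothing(a)/\zeta\big)^{3/2}\le3\zeta+\sqrt\kappa\,\zeta^{-3/2}\le4\zeta.$$

Together with (16), this proves $\mathbb E\Delta\le C\varepsilon$. Let $\sigma\in[M]$ be the center of a nearest star. For a uniform $n$-set $S$,

$$\mathbb P\big(\mathbf 1\{F(X_S)=Y\}\ne\mathbf 1\{\sigma\in S\}\big)\le C\varepsilon.\tag{17}$$

**Step 3: large subpools recover the center and its answer.** Split $\{2,\dots,M\}$ into eight cells whose sizes $k_j$ differ by at most one. Let $R_j$ be the complement in $[M]$ of cell $j$, and put $m_j=M-k_j$. Since $M\ge9$,

$$\frac{M-1}{16}\le k_j\le\frac{M+6}8\le\frac{M-1}2,\qquad m_j-n\ge\frac M{24},\qquad n\ge3.$$

For a set $R$ of size $m=m_j$, an index $i$, and an answer $a$, let $e_R(i,a)$ be the fraction of $n$-subsets $S\subseteq R$ on which $\mathbf 1\{F(X_S)=a\}\ne\mathbf 1\{i\in S\}$. Let $G(R)$ be the pair $(i,a)$ with $i\in R$ that minimizes this fraction. It depends only on $X_R$.

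Any two distinct pairs with indices in $R$ satisfy $e_R(i,a)+e_R(i',a')\ge1/96$. Indeed, if $a=a'$, one of them errs on every set containing $i$ but not $i'$. These sets form a fraction $n(m-n)/(m(m-1))\ge1/96$. If $a\ne a'$, one errs on every set containing both indices. These form a fraction at least $n(n-1)/(m(m-1))\ge1/24$.

So if $\sigma\in R$ and $G(R)\ne(\sigma,Y)$, then $e_R(\sigma,Y)\ge1/192$. By (17) and symmetry, $\mathbb Ee_R(\sigma,Y)\le C\varepsilon$. Markov's inequality gives

$$\mathbb P\big(\sigma\in R,\ G(R)\ne(\sigma,Y)\big)\le C\varepsilon.\tag{18}$$

**Step 4: two bounds on one moment.** Define

$$w_j(y,a)=\mathbb P\big(G(R_j)=(1,a)\mid X_1=y\big),\qquad w_j(y)=\sum_aw_j(y,a),$$

and set

$$p_j=\frac{M-1}{m_j-1}\in\Big[\frac{17}{16},2\Big],\qquad\theta_j=\frac1{7p_j}.$$

Then $\sum_j\theta_j=1$ and $\theta_j\ge1/14$.

By symmetry, $\mathbb P(\sigma=1)=1/M$, and (18) gives $\mathbb P(\sigma=1,G(R_j)\ne(1,Y))\le C\varepsilon/M$. Thus, with probability at least $(1-C\varepsilon)/M$, all eight subpools return index $1$ with a common answer. Given $X_1$, every other candidate occurs in exactly seven subpools. Apply (F1) for each answer, followed by weighted AM–GM:

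$$\frac{1-C\varepsilon}M\le\mathbb E\sum_a\prod_jw_j(X_1,a)^{1/7}\le\sum_j\theta_j\,\mathbb E\sum_aw_j(X_1,a)^{p_j}.\tag{19}$$

For the opposite bound, fix $j$ and drop it from the notation. Order candidates by $w$, breaking ties by their keys. Let $U(y)$ be the quantile of $y$ in this order, so $U(X_1)$ is uniform. Put $v=U^{m-1}$, the probability of being the top candidate in $R$. Then $v^{p-1}=U^k$ and $\mathbb Ev^p=1/M$.

Let $X_{\rm top}$ be the top candidate in $R$, and $X_G$ the one selected by $G$. For every bounded function $\psi$, symmetry gives

$$m\,\mathbb E[\psi\,(v-w)]=\mathbb E[\psi(X_{\rm top})-\psi(X_G)].\tag{20}$$

This is nonnegative for $\psi=w^{p-1}$ and for $\psi=U^k$. Denote its value in the second case by $D$.

Weighted AM–GM gives $vw^{p-1}\le(2-p)v^p+(p-1)v^{p-1}w$. Rearranging,

$$v^p-w^p\ge w^{p-1}(v-w)+(p-1)v^{p-1}(v-w).$$

Taking expectations and using (20),

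$$\mathbb E\sum_aw(X_1,a)^p\le\mathbb Ew^p\le\frac1M-\frac{p-1}mD.\tag{21}$$

Every expectation on the right of (19) is therefore at most $1/M$. Since each weight is at least $1/14$, each is also at least $(1-C\varepsilon)/M$. Fix $j=1$ from now on. Equation (21) yields

$$D\le C\varepsilon,\qquad m\,\mathbb E\Big[w(X_1)^p-\sum_aw(X_1,a)^p\Big]\le C\varepsilon.\tag{22}$$

**Step 5: the center usually has the top score.** Use $s=U$ as the score, and let $\iota$ be the top index in the full pool. Let $U_{(1)}>U_{(2)}$ be its two largest scores, and put $\Gamma=U_{(1)}^k-U_{(2)}^k$.

A uniform $m$-set $R$ contains two specified indices with probability at least $1/4$. Suppose $\sigma\ne\iota$, both lie in $R$, and $G(R)$ selects $\sigma$. Then $U(X_{\rm top})^k-U(X_G)^k\ge\Gamma$. Since $\Gamma\le1$, equations (18) and (22) give

$$\mathbb E\big[\Gamma\,\mathbf 1\{\sigma\ne\iota\}\big]\le C\varepsilon.$$

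The variables $\xi_1=U_{(1)}^M$ and $\xi_2=(U_{(2)}/U_{(1)})^{M-1}$ are independent and uniform. Moreover,

$$\Gamma=\xi_1^{k/M}\big(1-\xi_2^{k/(M-1)}\big)\ge\frac k{M-1}\,\xi_1^{k/M}(1-\xi_2).$$

For $u>0$, it follows that $\mathbb P(\Gamma\le u)\le16u\,\mathbb E\xi_1^{-k/M}=16uM/m\le32u$. Taking $u=\sqrt\varepsilon$,

$$\mathbb P(\sigma\ne\iota)\le32u+C\varepsilon/u\le C\sqrt\varepsilon.$$

With (18), this gives

$$\beta:=\mathbb P\big(\iota\in R,\ G(R)\ne(\iota,Y)\big)\le C\sqrt\varepsilon.\tag{23}$$

**Step 6: the top candidate determines the answer.** Let $\varphi(y)$ maximize $w(y,a)$ over $a$, and put $r(y)=w(y)-w(y,\varphi(y))$. Concavity of $u\mapsto u^{p-1}$ gives

$$w^p-\sum_aw(\cdot,a)^p\ge w\big[w^{p-1}-(w-r)^{p-1}\big]\ge(p-1)w^{p-1}r.$$

By (22), $m\,\mathbb E[w^{p-1}r]\le C\varepsilon$.

A candidate $y$ in $R$ beats all $k$ candidates outside $R$ with probability $U(y)^k$, independently of the rest of $R$. Hence

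$$\frac mM\,\mathbb P\big(Y\ne\varphi(X_\iota)\big)=\mathbb P\big(\iota\in R,\ Y\ne\varphi(X_\iota)\big)\le\beta+m\,\mathbb E[U^kr].\tag{24}$$

If $w\ge v/2$, then $U^k=v^{p-1}\le2w^{p-1}$. Otherwise $r\le w\le v-w$. In both cases,

$$U^kr\le2w^{p-1}r+U^k(v-w)_+.$$

Finally, $(v(y)-w(y))_+$ is at most the probability that $y$ is top in $R$ but is not selected by $G$. Thus $m\,\mathbb E[U^k(v-w)_+]\le\beta$. Substitute into (24), and use (23) and $m\ge M/2$:

$$\mathbb P\big(Y\ne\varphi(X_\iota)\big)\le C\sqrt\varepsilon\le C\big(\sqrt\delta+\kappa^{1/16}\big).\qquad\square$$
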